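# The limit of momentum acceleration for generalized absolute value equations: a threshold at order three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRMS iterative method speeds up matrix splitting for the generalized absolute value equations $Ax-B|x|=b$ with an auxiliary vector and a matrix-valued momentum term. We ask whether further generalization can make the convergence arbitrarily fast for a fixed pair $(A,B)$ of order $n$, assuming unique solvability for every $b$. We admit all stationary iterations built from arbitrary linear maps, any number of auxiliary variables and one evaluation of $|x|$ per step. Speed is measured by the local convergence factor in the worst orthant. For $n\le2$ this factor can be made arbitrarily small. For $n\ge3$ it has a positive lower bound, independent of the memory and of all parameters, unless the determinants of the linear pieces satisfy explicit identities. For $n=3$ these identities are also sufficient for unlimited acceleration. The question is settled in every order for three classes: absolute value equations with $A-I$ a nonsingular M-matrix, equations with $B$ of rank one, and linear complementarity problems with a Stieltjes matrix. The lower bound is qualitative; its value is not computed.

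**Keywords:** Generalized absolute value equations, Matrix splitting, Momentum acceleration, Convergence factor, Lower bound

## 1 Introduction

This paper concerns the system of generalized absolute value equations (GAVEs)
$$Ax-B|x|-b=0,\tag{1}$$
with data $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, which goes back to Rohn [16]. The case $B=I$ gives the absolute value equations (AVEs). We assume throughout that (1) has a unique solution for every $b$. Equivalently, the determinants $\det(A-BD)$, with $D=\operatorname{diag}(\pm1)$, are nonzero and have a common sign [10, Corollary 4].

The splitting methods for (1) have become steadily more general. They include the Picard iteration [17], the SOR-like iteration [12], the Newton-based matrix splitting (NMS) iteration [23] and the relaxation-based matrix splitting (RMS) iteration [19]. Li, Chen and Han [13] unify these in the GRMS iteration
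$$\begin{cases}x^{(k+1)}=M^{-1}\big(Nx^{(k)}+BQy^{(k)}+b\big),\\ y^{(k+1)}=(1-\theta)y^{(k)}+Q_1^{-1}\big[\theta Q_2y^{(k)}+\theta|x^{(k+1)}|+H(x^{(k+1)}-x^{(k)})\big],\end{cases}\tag{2}$$
where $A=M-N$ and $Q=Q_1-Q_2$. Their comparison theorems and experiments indicate that the added freedom yields faster convergence. They end by asking for a wider framework, one that contains the MSOR iteration [11] and the momentum-based MAMS iteration [22] when $B$ is singular.

Suppose that this process is continued, with more auxiliary vectors and momentum terms, all tuned to the given pair $(A,B)$. Can the convergence factor be pushed to zero? The closest results known to us do not decide this.

(i) Optimal parameters for the SOR-like and fixed point iterations are found in [5, 14]. They minimize an upper bound for the error over one scalar parameter.

(ii) Arjevani, Shalev-Shwartz and Shamir [1] bound the rate of stationary multistep methods for quadratic problems from below. They restrict the coefficient matrices, and their bound tends to zero as the memory grows. Sarlette [18] limits the benefit of memory when only an interval containing the spectrum is known. For a fully known linear system there is no limit at all, since one may take $M=A$.

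(iii) In control theory, stabilizing several systems with one controller leads to holomorphic functions that omit values [4, 7]. We borrow this viewpoint, with the $2^n$ linear pieces of (1) as the systems.

Let $\varrho_*(A,B)$ be the infimum of the worst-orthant local convergence factor over the stationary methods defined in Section 2. We prove that $\varrho_*=0$ for $n\le2$. For $n\ge3$, we prove that $\varrho_*>0$ as soon as eight of the determinants $\det(A-BD)$ pass an explicit test, and that this test is exact for $n=3$. For example, let $K=\operatorname{tridiag}(-1,8,-1)$ have order at least three. Then $Kx-|x|=b$ has a positive limit, whereas the linear complementarity problem with the same matrix has none.

Section 2 defines the class of methods. Section 3 proves the lower bound, and Section 4 constructs arbitrarily fast methods. Section 5 treats three classes of equations, and Section 6 concludes.

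**Notation.** We write $\|\cdot\|$ for the 2-norm and $\rho(\cdot)$ for the spectral radius, and we put $x_\pm=(|x|\pm x)/2$. The letter $D$ always denotes a signature matrix $\operatorname{diag}(\pm1)$. For an index set $S$, the matrix $\Pi_S$ is the coordinate projection onto $S$, and $D^S=D(I-2\Pi_S)$. The principal submatrix of $F$ on $S$ is $F_S$, with $\det F_\emptyset=1$. Thus $\det F_S=\det(I+(F-I)\Pi_S)$.

## 2 The stationary iterative methods

**Algorithm 1.** Choose any integer $\nu\ge1$ and matrices $E\in\mathbb R^{\nu\times\nu}$, $U_0,U_1,W\in\mathbb R^{\nu\times n}$ and $V\in\mathbb R^{n\times\nu}$, independent of $b$, such that $VU_0$ is strictly lower triangular. Starting from $z^{(0)}\in\mathbb R^\nu$, compute
$$z^{(k+1)}=Ez^{(k)}+U_0|x^{(k+1)}|+U_1|x^{(k)}|+Wb,\qquad x^{(k)}=Vz^{(k)}.\tag{3}$$
The method must be *consistent*: for every $b$, it has a fixed point $z^*$ such that $Vz^*$ solves (1).

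Multiplying (3) by $V$ shows that $x^{(k+1)}$ is obtained by forward substitution. The matrices may depend on $(A,B)$ in any way. The following methods are special cases.

(i) The GRMS iteration (2), and hence all its special cases. Take $z=(x,y)$ and substitute the first equation into the momentum term.

(ii) The MSOR and MAMS iterations, for singular or nonsingular $B$. Take $z=(x,y)$ and $z^{(k)}=(x^{(k)},x^{(k-1)})$, respectively.

(iii) Every consistent scheme that forms a fixed linear combination of $b$, finitely many earlier iterates and their absolute values. Explicit Gauss–Seidel sweeps are allowed.

Suppose that the solution has no zero component and has sign pattern $D$. Near $z^*$, the iteration is then affine with matrix
$$T_D=(I-U_0DV)^{-1}(E+U_1DV).$$
If $\rho(T_D)<1$, this number is the local asymptotic convergence factor. Otherwise $z^*$ is not asymptotically stable. Every $D$ occurs for an open cone of right-hand sides. We therefore define
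$$\varrho=\max_D\rho(T_D),\qquad \varrho_*(A,B)=\inf\varrho,$$
where the infimum runs over all instances of Algorithm 1, with $\nu$ unrestricted.

**Remark 1.** Measuring only the error in $x^{(k)}$ does not evade a lower bound for $\varrho_*$. The subspace $\bigcap_{j\ge0}\ker VE^j$ does not influence $x^{(k)}$ and can be factored out. In the reduced method, no eigenvector of $T_D$ lies in $\ker V$.

**Lemma 1.** *Suppose that Algorithm 1 has $\varrho<1/R$ with $R>1$, and fix $D$. Then there is a holomorphic $n\times n$ matrix function $F(\lambda)$ on $|\lambda|<R$, real for real $\lambda$, whose principal minors have no zeros and satisfy*
$$\det F(0)_S=1,\qquad \det F(1)_S=\frac{\det(A-BD^S)}{\det(A-BD)}.$$

*Proof.* Put $U(\lambda)=U_0+\lambda U_1$ and $\Gamma_D(\lambda)=I-\lambda E-U(\lambda)DV$. Since $\det(I-U_0DV)=1$, we have $\det\Gamma_D(\lambda)=\det(I-\lambda T_D)$. This equals $1$ at $\lambda=0$ and has no zero in the disc. Define
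$$F(\lambda)=I+2V\Gamma_D(\lambda)^{-1}U(\lambda)D.$$
Sylvester's determinant identity gives $\det F_S=\det\Gamma_{D^S}/\det\Gamma_D$. It remains to compute $F(1)$.

Consistency for $b=(A-BD)x$, with $x$ in the orthant of $D$, gives
$$R_D:=V\Gamma_D(1)^{-1}W=(A-BD)^{-1}.$$
Applying the resolvent identity to both expressions, we get
$$2V\Gamma_D(1)^{-1}U(1)DR_{-D}=R_D-R_{-D}=2R_DBDR_{-D}.$$
Hence $F(1)=I+2(A-BD)^{-1}BD$, which has the stated minors. ∎

## 3 Lower bound analysis

Fix $D$ and three distinct indices, which we call $1,2,3$. The eight numbers
$$p_S=\det(A-BD^S),\qquad S\subseteq\{1,2,3\},$$
form a *cube* of $(A,B)$. The cube is *degenerate* if at least one of the following holds.

**(D1)** On one of its six faces, the two diagonal products agree. That is, $p_S\,p_{S\cup\{i,j\}}=p_{S\cup\{i\}}\,p_{S\cup\{j\}}$ for some $S$ and distinct $i,j\notin S$.

**(D2)** The products $p_1p_{23}$, $p_2p_{13}$, $p_3p_{12}$ and $p_\emptyset p_{123}$ form two pairs of equal numbers.

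Introduce the positive ratios
$$u_1=\frac{p_\emptyset p_{23}}{p_2p_3},\quad u_2=\frac{p_\emptyset p_{13}}{p_1p_3},\quad u_3=\frac{p_\emptyset p_{12}}{p_1p_2},\quad u_4=\frac{p_\emptyset^2p_{123}}{p_1p_2p_3}.\tag{4}$$
Then (D1) says that $u_4=u_iu_j$ for some $1\le i<j\le4$. Condition (D2) says that $u_1,\dots,u_4$ form two pairs of equal numbers. In either case we also call $u$ degenerate.

**Theorem 1.** *If $(A,B)$ has a nondegenerate cube, then $\varrho_*(A,B)\ge c>0$, where $c$ depends only on the four ratios (4) of that cube.*

The proof uses the polynomial
$$P(u)=(u_4+2-u_1-u_2-u_3)^2-4(1-u_1)(1-u_2)(1-u_3),\tag{5}$$
which is Cayley's hyperdeterminant in the coordinates (4), and two lemmas.

Let $\mathbb E$ be the field of fractions of the ring of exponential sums $\sum_jc_je^{a_j\zeta}$, with $c_j\in\mathbb C$ and $a_j\in\mathbb R$. Let $\overline{\mathbb E}$ be its algebraic closure. We write $e^{\zeta\xi}t^v$ for the vector with components $e^{\zeta\xi_i}t^{v_i}$.

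**Lemma 2.** *Let $P$ be any complex Laurent polynomial in $q$ variables, let $\xi\in\mathbb R^q\setminus\{0\}$, and let $1<R_k\to\infty$. Suppose that $g_k$, with values in $\mathbb C^q$, and $\eta_k$ are holomorphic on $|\lambda|<R_k$, and that*
$$g_k(0)=0,\qquad g_k(1)=\xi,\qquad P(e^{g_k})=\eta_k^2.$$
*Then $P(e^{\zeta\xi}t^v)$ is a square in $\overline{\mathbb E}[t^{\pm1}]$ for some $v\in\mathbb Z^q\setminus\{0\}$.*

**Lemma 3.** *Let $P$ be given by (5), and let $\xi\in\mathbb R^4$ and $v\in\mathbb Z^4\setminus\{0\}$. If $P(e^{\zeta\xi}t^v)$ is a square in $\overline{\mathbb E}[t^{\pm1}]$, then $e^\xi$ is degenerate.*

*Proof of Theorem 1.* Write $u=e^\xi$ with $\xi$ real. Nondegeneracy implies $\xi\ne0$. If the theorem fails, then for every $k$ some equation with these ratios admits a method with $\varrho<1/(k+1)$.

Take the corresponding $3\times3$ principal submatrix of the function in Lemma 1, and divide each row by its diagonal entry. Call the result $(f_{ij})$. Its principal minors on $\{2,3\}$, $\{1,3\}$, $\{1,2\}$ and $\{1,2,3\}$ are zero-free functions $u_1(\lambda),\dots,u_4(\lambda)$. They are positive on $[0,1]$, equal $1$ at $\lambda=0$, and equal the ratios (4) at $\lambda=1$. Thus $u(\lambda)=e^{g_k(\lambda)}$ with $g_k(0)=0$ and $g_k(1)=\xi$.

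Put $\sigma_+=f_{12}f_{23}f_{31}$ and $\sigma_-=f_{13}f_{32}f_{21}$. Expanding the minors gives
$$\sigma_++\sigma_-=u_4+2-u_1-u_2-u_3,\qquad \sigma_+\sigma_-=(1-u_1)(1-u_2)(1-u_3).\tag{6}$$
Hence $P(e^{g_k})=(\sigma_+-\sigma_-)^2$. By Lemmas 2 and 3, $e^\xi$ is degenerate, a contradiction. ∎

**Remark 2.** Lemma 2 is a counterpart, for large discs, of results on entire functions by Noguchi, Winkelmann and Yamanoi [15] and by Guo, Sun and Wang [8]. Yamanoi [21] treats discs in proper subvarieties of a torus, but the ratios (4) satisfy no algebraic relation. Our proof adapts Borel's classical argument, the Wronskian method of Corvaja and Zannier [6], and Steinmetz's treatment of slowly growing coefficients [20]. For the standard function theory we refer to [9].

### 3.1 Proof of Lemma 2

Fix a nonprincipal ultrafilter on the positive integers. Limits are taken along it, and a statement about a sequence is meant for all $k$ in some member of it. The radii $r,r',r_0\ge1$ in Step 1 do not depend on $k$. We write $[\,\cdot\,]_r$ for the mean over $|\lambda|=r$. Steps 1–4 use only the hypotheses $g_k(0)=0$ and $g_k(1)=\xi\ne0$.

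**Step 1: a differential field.** Let $M_k(r)=\max_{|\lambda|\le r}\|g_k(\lambda)\|$. By the Schwarz lemma,
$$M_k(cr)\ge cM_k(r)\ge c\|\xi\|\qquad(c,r\ge1).\tag{7}$$
Constants can therefore be absorbed by enlarging a radius.

Consider sequences $f=(f_k)$ with $f_k$ holomorphic on $|\lambda|<R_k$, and define two classes.

- $f\in\mathcal O$ if for every $r$ there is an $r'$ with $|f_k|\le e^{M_k(r')}$ on $|\lambda|\le r$.
- $f\in\mathcal N$ if $|f_k|\le e^{-M_k(r')}$ on $|\lambda|\le r$ for all $r$ and $r'$.

Then $\mathcal O$ is a ring, $\mathcal N$ is a proper ideal, and both are closed under differentiation. The sequences $g_i$, $u_i^{\pm1}=e^{\pm g_i}$ and $\eta$ lie in $\mathcal O$, where $g_i$ denotes the $i$th component of $(g_k)$. We need three facts.

(a) *For $f\in\mathcal O$, it suffices to check membership in $\mathcal N$ with $r=1$.* This follows from Hadamard's three circles theorem and (7).

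(b) *If $f\in\mathcal O\setminus\mathcal N$, there are $r_0$ and $t_k\in[1,2]$ with $\log|f_k|\ge-M_k(r_0)$ on $|\lambda|=t_k$.*

Indeed, by (a), some $M=M_k(r')$ satisfies $\max_{|\lambda|\le1}|f_k|\ge e^{-M}$ and $\max_{|\lambda|\le4}|f_k|\le e^M$. By the Poisson–Jensen formula, $f_k$ has $O(M)$ zeros $a$ in $|\lambda|<3$. Remove their Blaschke factors and apply Harnack's inequality. For $|\lambda|=t\le2$ this gives
$$\log|f_k(\lambda)|\ge-O(M)+\sum_a\log\big(\big|t-|a|\big|/5\big).$$
The average of the right side over $t\in[1,2]$ is at least $-O(M)$, which proves (b).

By subharmonicity, (b) implies
$$[\log|f_k|]_r\ge-M_k(r_0)\qquad(2\le r<R_k).\tag{8}$$
These means add under multiplication, so $\mathcal N$ is prime. Let $\mathcal F$ be the field of fractions of $\mathcal O/\mathcal N$. It is a differential field; let $\mathcal C$ be its field of constants.

(c) *Every element of $\mathcal C$ is represented by a sequence of constant functions in $\mathcal O$.*

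Indeed, let $f'h-fh'\in\mathcal N$ with $h\notin\mathcal N$. Take the circles given by (b) for $h$, and put $c_k=f_k(t_k)/h_k(t_k)$. Then $c\in\mathcal O$. Integrating $(f_k/h_k)'$ along the circle shows that $|f_k-c_kh_k|\le e^{-M_k(r')}$ there, for every $r'$. The maximum principle and (a) give $f-ch\in\mathcal N$.

**Step 2: slow and fast variables.** Let $\tau_k(r)$ be the sum of the means $[\,|\operatorname{Re}g_{k,i}|\,]_r$ over the components $i$. The Schwarz integral formula gives $M_k(r/2)=O(\tau_k(r))$. Hence (7) yields, uniformly in $k$ as $r\to\infty$,
$$r=O(\tau_k(r)),\qquad M_k(r_0)=O(\tau_k(r)/r)\quad\text{for fixed }r_0.\tag{9}$$

For each large integer $j$ and each $k$ with $R_k>j+1$, choose $r=r_{j,k}$ so that $\tau=\tau_k(r)$ satisfies
$$j\le r<r+2/\tau\le j+1,\qquad \tau_k(r+2/\tau)\le2\tau.$$
To find it, start at $r=j$ and replace $r$ by $r+2/\tau_k(r)$ while the last inequality fails. The steps sum to at most $4/\tau_k(j)<1$. The process stops because $\tau_k$ is bounded on $[j,j+1]$. By the Schwarz integral formula and (9), each derivative of $g_k$ is bounded on $|\lambda|\le r+1/\tau$ by a fixed power of $\tau$.

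With these choices of $r$ and $\tau$, define
$$\mathsf m(f)=\lim_j\lim_k\frac{[\log^+|f_k|]_r}{\tau},\qquad \mu(f)=\lim_j\lim_k\frac{[\log|f_k|]_r}{\tau}$$
for sequences of meromorphic functions, allowing infinite values. Both $\mathsf m(f+h)$ and $\mathsf m(fh)$ are at most $\mathsf m(f)+\mathsf m(h)$. For $f,h\in\mathcal O\setminus\mathcal N$, (8) and (9) give
$$0\le\mu(f)\le\mathsf m(f),\qquad \mathsf m(1/f)\le\mathsf m(f),\qquad \mu(fh)=\mu(f)+\mu(h).\tag{10}$$
Moreover, $\mathsf m$ vanishes on $\mathcal N$, on sequences of constant functions in $\mathcal O$, and on all derivatives of the $g_i$.

Since $g_k(0)=0$, every monomial has $\mu(u^\alpha)=0$. For the same reason, $\alpha\mapsto\mathsf m(u^\alpha)$ is a seminorm on $\mathbb Z^q$ with $\sum_i\mathsf m(u_i)=1/2$. Its kernel is therefore a proper direct summand of $\mathbb Z^q$. After a change of variables in $GL_q(\mathbb Z)$, we may write $u=(s,w)$ with $w=(w_1,\dots,w_d)$, $d\ge1$, and
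$$\mathsf m(s_i^{\pm1})=0,\qquad 0<\mathsf m(w^\gamma)<\infty\quad(\gamma\in\mathbb Z^d\setminus\{0\}).$$

Let $\mathcal A\subset\mathcal O$ be the ring generated by the sequences of constant functions, the $s_i^{\pm1}$, and the derivatives of the $g_i$ of all positive orders. It is closed under differentiation, and $\mathsf m$ vanishes on it. Let $\mathcal K\subset\mathcal F$ be the field generated by its image. By (c), $\mathcal C\subseteq\mathcal K$.

**Step 3: polynomials in $w$.** First we show that
$$\mathsf m(f'/f)=0\qquad\text{for }f\in\mathcal A[w^{\pm1}]\setminus\mathcal N.\tag{11}$$
On circles with radius in $[r,r+1/\tau]$, the mean of $\big|\log|f_k|\big|$ is $O(\tau)$, by Step 2 and (8). By Jensen's formula and (9), $f_k$ has $O(\tau^3)$ zeros $a$ in $|\lambda|<r+1/(2\tau)$. Differentiating the Poisson–Jensen formula in this disc gives
$$|f_k'/f_k|\le O(\tau^4)+\sum_a\frac2{|\lambda-a|}\qquad(|\lambda|=r).$$
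Thus $[\,|f_k'/f_k|^{1/2}]_r=O(\tau^3)$, and (11) follows from the concavity of the logarithm.

Next,
$$aw^\gamma/a_0\notin\mathcal C\qquad\text{for }a,a_0\in\mathcal A\setminus\mathcal N,\ \gamma\ne0.\tag{12}$$
Otherwise (c) gives $aw^\gamma\in\mathcal A+\mathcal N$, and then $\mathsf m(w^\gamma)=0$ by (10).

Now let $f=\sum_\gamma a_\gamma w^\gamma$ be a nonempty finite sum with all $a_\gamma\in\mathcal A\setminus\mathcal N$. We claim that $f\notin\mathcal N$, and that $\mathsf m(w^\gamma/f)=0$ for every exponent $\gamma$ that occurs. For one term this follows from (10).

For several terms, fix $\gamma$ and divide by one of the other monomials, so that $f$ has a term $a_0$ and $\gamma\ne0$. By (12), $h=a_0f'-a_0'f$ is a sum of the same kind, with the same exponents except $0$. By induction $h\notin\mathcal N$, so $f\notin\mathcal N$. The identity
$$w^\gamma/f=(w^\gamma/h)\,(a_0f'/f-a_0')$$
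and (11) complete the induction.

The claim shows that $w_1,\dots,w_d$ are algebraically independent over $\mathcal K$. Also, if $f$ has two different exponents $\gamma$ and $\gamma'$, then averaging $\log\max(|w^\gamma|,|w^{\gamma'}|)$ gives
$$\mu(f)\ge\mathsf m(w^{\gamma-\gamma'})>0.\tag{13}$$

**Step 4: relations persist along $e^{\zeta\xi}$.** We show that if a complex Laurent polynomial $\Phi$ satisfies $\Phi(u)\in\mathcal N$, then $\Phi(e^{\zeta\xi})=0$ in $\mathbb E$. We use induction on $q$.

Write $\Phi=\sum_\gamma\Phi_\gamma(s)w^\gamma$. By Step 3, each $\Phi_\gamma(s)$ lies in $\mathcal N$. Let $\xi'$ be the part of $\xi$ that belongs to $s$.

If $\xi'$ is zero or empty, then $\Phi_\gamma(e^{\zeta\xi'})=\Phi_\gamma(1,\dots,1)$. This is the value of $\Phi_\gamma(s)$ at $\lambda=0$ for every $k$, so it vanishes.

Otherwise, the components of $g_k$ that belong to $s$ form a system of the same kind with fewer variables. Its maximum modulus is $O(M_k)$, so $\Phi_\gamma(s)$ also lies in the ideal $\mathcal N$ of that system. The induction hypothesis applies.

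**Step 5: no factor of odd multiplicity.** Regard $P=\eta^2$ as an element of $\mathcal K[w^{\pm1}]$. Suppose that it is nonzero and has an irreducible factor $G\in\mathcal K[w]$, not a monomial, of multiplicity $2l-1$.

The polynomial $G$ does not divide its derivative $G'$. Otherwise, comparing degrees gives $G'/G\in\mathcal K$, so the ratio of two terms of $G$ is constant, contrary to (12). Hence differentiation lowers any nonzero order along $G$ by exactly one.

The elements $Y_i=(\eta^{(i)})^2$ satisfy $Y_{i+1}=(Y_i')^2/(4Y_i)$. They therefore lie in $\mathcal K(w)$ and have order $2l-1-2i$ along $G$. In particular, $Y_l=G_1/(GG_2)$ with $G_1,G_2\in\mathcal K[w]$ and $G\nmid G_1$. Clear denominators, and choose representatives whose nonzero coefficients lie in $\mathcal A\setminus\mathcal N$. Then
$$G_1\equiv Gf\pmod{\mathcal N},\qquad f=G_2\,(\eta^{(l)})^2\in\mathcal O.\tag{14}$$

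Let $e$ and $e_1$ be the total degrees of $G$ and $G_1$. Let $\ell$ be large, and put $\beta(\ell)=\binom{\ell+d}{d}$. Since $G$ and $G_1$ are coprime, their monomial multiples of degree at most $\ell$ span a $\mathcal K$-space of dimension
$$\beta(\ell-e)+\beta(\ell-e_1)-\beta(\ell-e-e_1)=\big(1-O(\ell^{-2})\big)\beta(\ell).$$
Choose a basis $\{\Phi_i\}$ among these multiples.

Let $\mathcal V_h\subset\mathcal K$ be the $\mathcal C$-span of the products of at most $h$ coefficients of $G$ and $G_1$. Its dimension grows at most polynomially in $h$. Hence $\dim\mathcal V_{h+1}\le(1+\ell^{-2})\dim\mathcal V_h$ for some $h$. Using bases represented in $\mathcal A$, form two families:

- the $N_1$ products $\psi=a\Phi_i$, with $a$ in a basis of $\mathcal V_h$;
- the $N_2$ products $\chi=aw^\gamma$, with $a$ in a basis of $\mathcal V_{h+1}$ and $w^\gamma\in\mathcal K[w]$ a monomial of degree at most $\ell$.

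The $\psi$ are linearly independent over $\mathcal C$ and lie in the $\mathcal C$-span of the $\chi$. Also, $0\le N_2-N_1=O(\ell^{-2})N_1$.

By (14), each $\psi$ equals $G$ times an element of $\mathcal O/\mathcal N$. The Wronskian of the $\psi$ is therefore $G^{N_1}\Delta$ with $\Delta\in\mathcal O$. Linear independence over the constants gives $\Delta\notin\mathcal N$.

By the Cauchy–Binet formula, the same Wronskian is a $\mathcal C$-linear combination of Wronskians of $N_1$ of the $\chi$. Each of these is an element of $\mathcal A$ times the product of the corresponding monomials $w^\gamma$. Let $\Omega$ be the product of all $N_2$ monomials. It follows that, modulo $\mathcal N$, the element $G^{N_1}\Delta/\Omega$ is a polynomial over $\mathcal A$ in the $1/w_i$ of degree at most $\ell(N_2-N_1)$. By (10),
$$N_1\mu(G)\le\mu(G^{N_1}\Delta/\Omega)\le\ell(N_2-N_1)\sum_i\mathsf m(1/w_i).$$
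Thus $\mu(G)=O(1/\ell)$. Letting $\ell\to\infty$ contradicts (13).

**Step 6: conclusion.** By Step 5, $P(s,X_1^2,\dots,X_d^2)$ is a square in $\overline{\mathcal K}[X_1^{\pm1},\dots,X_d^{\pm1}]$. The coefficients of its square root are integral over the subring $\mathbb C[s^{\pm1}]$ of $\mathcal K$.

By Step 4, $s\mapsto e^{\zeta\xi'}$ defines a homomorphism from this subring to $\mathbb E$. It extends to the integral closure, with values in $\overline{\mathbb E}$. Apply this extension, and write $\xi=(\xi',\xi'')$. Substitute $X_1=e^{\zeta\xi_1''/2}t$, and $X_i=e^{\zeta\xi_i''/2}$ for $i>1$. This proves the lemma, with $v$ equal to twice the coordinate vector of $w_1$. ∎

### 3.2 Proof of Lemma 3

Put $X_i=e^{\zeta\xi_i}t^{v_i}$, $Z=X_4$ and $Z'=X_1X_2X_3$, so that $ZZ'=X_1X_2X_3X_4$. Expanding (5) gives, for each of the three pairings $\{i,j\},\{k,l\}$ of $\{1,2,3,4\}$,
$$P=L^2+4J,\qquad L=X_i+X_j-X_k-X_l,\tag{15}$$
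where
$$J=Z+Z'-X_iX_j-X_kX_l=(Z-X_iX_j)(Z-X_kX_l)/Z.$$
With $Z$ and $Z'$ kept fixed, we may now renumber the $X_i$ freely.

Suppose that $e^\xi$ is nondegenerate. Then, even after setting $t=1$, every $J$ is nonzero and the $X_i$ do not form two pairs of equal elements. Let $P=Y^2$.

**Case (i): $Y\notin\mathbb E[t^{\pm1}]$.** Some automorphism of $\overline{\mathbb E}$ over $\mathbb E$ maps $Y$ to $-Y$. We have $(Y-L)(Y+L)=4J$, and all roots of $J$ in the variable $t$ lie in $\mathbb E$. Hence $Y-L$ is a scalar multiple of an element of $\mathbb E[t^{\pm1}]$. It is therefore proportional to its conjugate $-Y-L$.

It follows that every $L$, and hence every difference $X_i-X_j$, is a scalar multiple of $Y$. By (15), every $J$ is a scalar multiple of $Y^2$. Let $a_i$ be the exponent of $t$ in $X_i$.

Suppose that two unequal $X_i$ have the same exponent. Then $Y$ and $J$ are monomials in $t$. So all $a_i$ equal one number $a$, and $Z$ has exponent $2a$. Since $Z$ is one of the $X_i$, we get $a=0$. This contradicts $v\ne0$.

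Otherwise, $Y$ is a binomial and the $X_i$ take exactly two values. They do not form two pairs, so we may assume $X_1\ne X_2=X_3=X_4$. Then $J$ is a nonzero multiple of $(X_1-X_2)^2$. Comparing the sums of the highest and lowest exponents gives $a_1+3a_2=2a_1+2a_2$. Thus $a_1=a_2$, a contradiction.

**Case (ii): $Y\in\mathbb E[t^{\pm1}]$.** Set $t=1$, and now write $X_i=e^{a_i\zeta}$ and $Z=e^{a_0\zeta}$. All the exponential sums involved lie in one Laurent polynomial ring, because a finitely generated subgroup of $\mathbb R$ is free. By unique factorization, $Y$ is an exponential sum.

Since $P$ has integer coefficients, every automorphism of $\mathbb C$ maps $Y$ to $\pm Y$. So the ratios of the coefficients of $Y$ are rational. After rescaling $Y$, Gauss's lemma gives
$$P=cY^2,$$
where $c$ is a squarefree integer and $Y$ has integer coefficients. These coefficients sum to zero, since $P$ vanishes at $\zeta=0$.

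For an exponential sum $f$, let $\|f\|^2$ be the sum of the squared moduli of its coefficients. This is also the mean of $|f|^2$ on the imaginary axis.

If the $X_i$ are distinct, arrange that $a_1>a_2>a_3>a_4$. Otherwise arrange that $X_1=X_3$, so that $X_2\ne X_4$. Use the pairing $\{1,2\},\{3,4\}$. Then $L$ has four or two terms, each with coefficient $\pm1$, and $\delta=a_1+a_2-a_3-a_4\ne0$. We claim that
$$|c|\,\|Y\|^2<\|L\|^2+8.\tag{16}$$

The left side is the mean of $|L^2+4J|$. The mean of $|J|$ is at most $2$ by the Cauchy–Schwarz inequality, which gives the weak form of (16). By almost periodicity, equality would force
$$|Z-X_1X_2|=|Z-X_3X_4|\quad\text{and}\quad|P|=|L|^2+4|J|$$
on the whole imaginary axis. The first identity gives $2a_0=a_1+a_2+a_3+a_4$. Then $L^2=\delta^2\zeta^2+O(\zeta^3)$ and $4J=-\delta^2\zeta^2+O(\zeta^3)$, contrary to the second identity. This proves (16).

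Next, $cY^2\equiv L^2\pmod4$. A Laurent polynomial ring over $\mathbb F_2$ is a domain, so $c$ is odd and $Y\equiv L\pmod2$. Consequently $c\equiv1\pmod4$ and $\|Y\|\ge\|L\|$.

If $c\ne1$, then (16) leaves only $c=-3$, $X_1=X_3$ and $\pm Y=L=X_2-X_4$. In that case $J=-L^2$, that is,
$$Z+Z'+X_2^2+X_4^2=X_1X_2+X_1X_4+2X_2X_4.$$
Matching terms gives $\{2a_2,2a_4\}=\{a_1+a_2,a_1+a_4\}$. This is impossible because $a_2\ne a_4$.

Thus $c=1$. By (16), $Y$ has coefficients $\pm1$ at the terms of $L$, and at most one further term, with coefficient $\pm2$. Its coefficients sum to zero. In every case, after renumbering, there is therefore an exponential $\omega=e^{a\zeta}$ such that
$$\pm Y=X_1+X_2+X_3-X_4-2\omega.$$
Here $\omega\notin\{X_1,X_2,X_3\}$, since otherwise $\pm Y$ would be one of the sums $L$ and the corresponding $J$ would vanish. The equation $Y^2=P$ becomes
$$\omega^2+\omega X_4+X_1X_2+X_1X_3+X_2X_3=\omega X_1+\omega X_2+\omega X_3+Z+Z'.$$
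The five terms on each side agree as multisets. A term $\omega X_i$ on the right can match only $\omega X_4$ or $X_jX_k$, where $\{i,j,k\}=\{1,2,3\}$. At most one is matched with $\omega X_4$. So we may assume $\omega X_1=X_2X_3$ and $\omega X_2=X_1X_3$. Multiplying gives $\omega=X_3$, a contradiction. ∎

## 4 Acceleration theorems

Put $F_*=(A-B)^{-1}(A+B)$. Its principal minors are the positive numbers $\det(A-BI^S)/\det(A-B)$, and (1) is equivalent to
$$x=(F_*-I)x_-+(A-B)^{-1}b.$$

**Lemma 4.** *Let $F(\lambda)=I+\sum_{j=1}^mF_j\lambda^j$ be a real matrix polynomial with $F(1)=F_*$. Suppose that its principal minors have no zeros in $|\lambda|\le R$. Then*
$$x^{(k)}=\sum_{j=1}^mF_j\,x_-^{(k-j)}+(A-B)^{-1}b\tag{17}$$
*is an instance of Algorithm 1 with $\varrho<1/R$. If the Hermitian part of $F(\lambda)$ is positive definite on $|\lambda|=1$, then (17) converges to the solution for every $b$ and all initial vectors.*

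*Proof.* Store the earlier vectors $x_-$ as auxiliary variables. Consistency follows from $F(1)=F_*$. Let $S$ be the set of negative positions of $D$. A nonzero eigenvalue $1/\lambda$ of $T_D$ yields a vector $x\ne0$ with $x=-(F(\lambda)-I)\Pi_Sx$. Hence $\det F(\lambda)_S=0$, and so $|\lambda|>R$.

For the second assertion, put $e^{(k)}=x_-^{(k)}-x_-^*$ and $F_0=I$. Then
$$x_+^{(k)}-x_+^*=\sum_{j=0}^mF_je^{(k-j)},\qquad (x_+^{(k)}-x_+^*)^\top e^{(k)}\le0.$$
Sum the inequality over $k=1,\dots,l$. The initial vectors occur only for $k\le m$. By Parseval's identity, the remaining terms sum to at least $\epsilon\sum_{k=1}^l\|e^{(k)}\|^2$ for a fixed $\epsilon>0$. This sum is therefore bounded in $l$. Hence $e^{(k)}\to0$, and (17) gives $x^{(k)}\to x^*$. ∎

**Theorem 2.** *If $F_*$ is upper Hessenberg, then for every $R>1$ some iteration (17) has $\varrho<1/R$. In particular, $\varrho_*(A,B)=0$. If also $\|A^{-1}B\|<1$, the iteration can be chosen to converge for every $b$ and all initial vectors.*

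*Proof.* The matrix $\Phi^0(s)=I+s(F_*-I)$ has positive principal minors for $s\in[0,1]$. Choose a closed rectangle $\mathcal R$, symmetric about the real axis and with $[0,1]$ in its interior, on which these minors have no zeros.

If $C=A^{-1}B$ has $\|C\|<1$, then $F_*=(I+C)(I-C)^{-1}$ has a positive definite symmetric part. In this case, shrink $\mathcal R$ so that the Hermitian part of $\Phi^0$ is positive definite on it.

There is a real polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ that maps the closed unit disc into $\mathcal R$. As in [2], take a long Taylor polynomial of $\log(1-\gamma\lambda)$, with $\gamma<1$ close to $1$, and divide it by its value at $1$.

Call an interval $[i,j]$ *unreduced* if the subdiagonal entries of $F_*$ inside it are all nonzero. Let $\Delta^0_{ij}(s)$ be the principal minor of $\Phi^0$ on such an interval. There are real polynomials $\Delta_{ij}$ with the following properties:

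- $\Delta_{ij}$ is as close as we wish to $\Delta_{ij}^0$ on $\mathcal R$;
- $\Delta_{ij}-\Delta_{ij}^0$ is divisible by $s^{n^2}(s-1)$;
- $\Delta_{ij}$ has no zero on $\phi(\{|\lambda|\le R\})$.

To obtain them, use Runge's theorem to approximate $\log\Delta_{ij}^0$ on $\mathcal R$ by a real polynomial $h$. Then approximate $e^h$ by a real polynomial on a large disc. In both steps, a small Hermite correction enforces the interpolation conditions at $0$ and $1$.

We now alter the entries $(i,j)$ of $\Phi^0$ that belong to unreduced intervals, in order of increasing $j-i$. The principal minor on $[i,j]$ equals $\kappa s^{j-i}\Phi_{ij}$, with $\kappa\ne0$, plus a polynomial in entries already fixed. Choose $\Phi_{ij}$ so that this minor is $\Delta_{ij}$.

By induction, $\Phi_{ij}-\Phi_{ij}^0$ is a polynomial divisible by $s^{n^2-n(j-i)}(s-1)$. It is small on the boundary of $\mathcal R$, and hence on $\mathcal R$. Thus $\Phi(0)=I$ and $\Phi(1)=F_*$, and positive definiteness on $\mathcal R$ is preserved.

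Every principal minor of the Hessenberg matrix $\Phi$ is a product of some of the $\Delta_{ij}$. So Lemma 4 applies to $F(\lambda)=\Phi(\phi(\lambda))$. ∎

**Remark 3.** Permuting the unknowns, or substituting $x=Dx'$, preserves $\|A^{-1}B\|$ and carries the constructed methods back to instances of Algorithm 1. Hence Theorem 2 also applies when $F_*$ becomes Hessenberg after such changes.

**Theorem 3.** *If $n\le2$, then $\varrho_*(A,B)=0$. If $n=3$, then $\varrho_*(A,B)=0$ if and only if the eight determinants $\det(A-BD)$ satisfy (D1) or (D2).*

*Proof.* Every matrix of order at most two is Hessenberg. For $n=3$, necessity is Theorem 1.

Suppose that (D1) holds. By Remark 3, we may assume that the face in question contains $D=I$ and has directions $1$ and $3$. Then $(F_*)_{13}(F_*)_{31}=0$. After exchanging these two indices if necessary, $F_*$ is upper Hessenberg.

Suppose that (D2) holds and (D1) fails. Take $D=I$ in (4), and permute the indices so that $u_1=u_2=a$ and $u_3=u_4=\kappa^2$. Here $a$ and $\kappa$ are positive and different from $1$. By (6), the numbers $\sigma_\pm$ for $F_*$ are $(1-a)(1\pm\kappa)$, after exchanging the indices $1$ and $2$ if necessary. Consequently
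$$F_*=\Delta\,\Sigma\,\Psi(a,\kappa)\,\Sigma^{-1},\qquad \Psi(a,\kappa)=\begin{bmatrix}1&1+\kappa&1\\1-\kappa&1&1\\1-a&1-a&1\end{bmatrix},$$
where $\Delta$ is the diagonal part of $F_*$ and $\Sigma$ is a real nonsingular diagonal matrix. Each principal minor of $\Psi$ is $1$, $a$ or $\kappa^2$.

Replace each positive number $c$ among $a$, $\kappa$ and the $\Delta_{ii}$ by the polynomial $\big(1+(c^{1/l}-1)\lambda^3\big)^l$. For large $l$, it has no zero in a prescribed disc $|\lambda|\le R$. Also replace $\Sigma$ by $\Sigma\operatorname{diag}(\lambda^2,\lambda,1)$. The result is a real matrix polynomial with $F(0)=I$ and $F(1)=F_*$, and Lemma 4 applies. ∎

**Example 1.** For $3x-|x|=b$, the Picard iteration has factor $1/3$, and $F_*=2$. The choice $F(\lambda)=\big(1+(2^{1/m}-1)\lambda\big)^m$ gives an $m$-step iteration with $\varrho=2^{1/m}-1$. For $m\ge2$ it converges globally, because $|\arg F|\le m\arcsin(2^{1/m}-1)<\pi/2$ on the unit circle.

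## 5 Three classes of equations

We use the following observation. Suppose that
$$p_S\,p_{S\cup\{i,j\}}<p_{S\cup\{i\}}\,p_{S\cup\{j\}}\tag{18}$$
on all six faces of a cube. Then (D1) fails. Moreover, $u_i<1$ and $u_4<u_iu_j$ for distinct $i,j\le3$. Thus $u_4$ is smaller than the other three ratios, and (D2) fails too. For the facts about M-matrices used below, see [3].

**Corollary 1.** *Let $B=I$, and let $A-I$ be a nonsingular M-matrix. Then $\varrho_*=0$ if and only if every irreducible component of $A$ has order at most two.*

*Proof.* If all components have order at most two, a permutation makes $F_*=I+2(A-I)^{-1}$ block upper triangular with diagonal blocks of order at most two. Theorem 2 applies.

Otherwise, take three indices in one component and the cube based at $I$. Consider a face with directions $i,j$, and let $D$ be its vertex with $D_{ii}=D_{jj}=1$. The left side of (18) minus the right side equals
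$$-4\det(A-D)^2\,[(A-D)^{-1}]_{ij}\,[(A-D)^{-1}]_{ji}.$$
This is negative, since $A-D$ is a nonsingular M-matrix and $i,j$ lie in one irreducible component. Theorem 1 applies. ∎

**Corollary 2.** *Let $B$ have rank one. Then $\varrho_*=0$ if and only if $C=A^{-1}B$ has at most two nonzero diagonal entries.*

*Proof.* The matrix $A$ is nonsingular, because $\det A$ is the mean of the numbers $\det(A-BD)$. We have $\det(A-BD)/\det A=1-\sum_iC_{ii}D_{ii}$. If three of the $C_{ii}$ are nonzero, a suitable cube has $p_S/\det A=\gamma_0+\sum_{i\in S}\gamma_i$ with all $\gamma_i>0$. This implies (18).

Otherwise write $C=fh^\top$, and note that $F_*-I$ is a multiple of $C$. List first the indices with $h_i=0$, then those with $f_ih_i\ne0$, and then the rest. In this order $F_*$ is upper Hessenberg. ∎

The linear complementarity problem with matrix $K$ is equivalent to (1) with $A=K+I$ and $B=K-I$. In this form $F_*=K$.

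**Corollary 3.** *Let $K$ be a Stieltjes matrix, that is, a symmetric nonsingular M-matrix. Then $\varrho_*(K+I,K-I)=0$ if and only if the graph of $K$ is a disjoint union of paths.*

*Proof.* A union of paths gives a tridiagonal matrix after a permutation, and Theorem 2 applies.

Any other graph has a cycle or a vertex of degree at least three. It therefore has three vertices such that any two are joined by a path avoiding the third. Eliminate all other vertices. The Schur complement $\widetilde K$ is a $3\times3$ Stieltjes matrix with negative off-diagonal entries, and its principal minors are proportional to a cube.

For these minors, the left side of (18) minus the right side is either $-\widetilde K_{ij}^2$ or $-(\widetilde K_{ij}\widetilde K_{kk}-\widetilde K_{ik}\widetilde K_{kj})^2$. Both are negative, so Theorem 1 applies. ∎

**Example 2.** The AVE of order four in [13, Example 2] has $\varrho_*>0$ by Corollary 1. So does the AVE with $A=\operatorname{tridiag}(-1,8,-1)$, for every $n\ge3$. By Corollary 3, the one-dimensional discrete obstacle problem has $\varrho_*=0$. The five-point obstacle problem has $\varrho_*>0$, already on a $2\times2$ grid.

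**Remark 4.** Degeneracy of a fixed cube is an algebraic condition on $(A,B)$, and Example 2 shows that it can fail. Hence, for every $n\ge3$, the uniquely solvable pairs with $\varrho_*=0$ lie in a proper algebraic subset. The same holds within the AVEs with symmetric $A$.

## 6 Conclusions

We have studied how far the GRMS iteration can be improved by adding memory and matrix parameters. For uniquely solvable equations of order one or two, the local convergence factor can be made arbitrarily small. From order three on, a single nondegenerate cube of determinants imposes a positive limit on every method of the form (3). This criterion is exact for $n=3$ and for the three classes of Section 5.

The lower bound does not cover methods whose coefficients change with the iterate, or methods that evaluate several absolute value vectors per step. The methods of Section 4 use more memory as $\varrho$ decreases, so we make no claim about computing time. An effective value for the constant in Theorem 1, and a classification of all pairs with $\varrho_*=0$ for $n\ge4$, remain open.
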